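# Sharp Limits for Learning the Parameters of Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a polynomial-time algorithm can learn the weights of a bounded-depth sum-product network (SPN) that is able to fit its $m$ training instances perfectly. Let $\Delta$ be the degree of the network polynomial in the weights. A loss of $\Delta\log m$ bits per instance is trivial to obtain, and the concave-convex procedure (CCCP) of Zhao, Poupart and Gordon can stall at essentially this value. We give an algorithm with loss $(\gamma_m+o(1))\Delta$ and prove that any smaller constant is NP-hard to achieve, for every fixed $m\ge2$. Here $\gamma_2=\frac12$ and $\gamma_m=\frac12\log m+O(1)$. For networks with Bernoulli leaves, a constant number of instances makes it NP-hard to beat the uniform distribution by $\varepsilon$ bits per variable. We also show that exact maximum likelihood is NP-complete for two instances and $\exists\mathbb R$-complete for thirteen.

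## 1 Introduction

Sum-product networks [15] are probabilistic models whose marginals can be computed in one pass over the network. Fitting their weights is a nonconvex problem. Zhao, Poupart and Gordon [18] expanded an SPN into a mixture of induced trees and used this expansion to write maximum likelihood estimation (MLE) as a signomial program. They compared four local methods for this program. The best was CCCP, which coincides with Expectation Maximization (EM). Their guarantee concerns stationary points, as do the later global rates for EM [9]. This leaves open what likelihood CCCP, or any replacement for it, can be guaranteed to reach.

Some hardness is known. An exact fit by a mixture of products of two categorical distributions is a nonnegative matrix factorization, which is NP-hard [17] and $\exists\mathbb R$-complete [16]. These reductions use a growing number of instances. Abe and Warmuth [1] proved that the likelihood of one string of length $n$ under a probabilistic automaton is hard to approximate within a factor $2^{n^{1-\alpha}}$. Their automata reuse weights along the string, which decomposability forbids. Leland and Choi [10] study the statistical side of the problem. We know of no earlier tight approximation threshold for SPN weights, and no hardness result for a bounded number of instances.

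In this paper we find such a threshold for every number of instances. The difficulty comes from collisions: instances that reach the same sum node with different values on its scope must share its probability mass. We route the instances by a linear program and round the routes independently. We then show that the collisions caused by this rounding are NP-hard to avoid. As a result, the worst-case loss of CCCP can be brought down to about half of the trivial bound, and no further.

The pairing of independent rounding with a matching multi-prover reduction goes back to Feige [8]. The closest uses we know concern congestion costs [12, 14], and a tight entropy threshold for set cover was derived from Feige's construction in [7]. Our gadgets use the long code [4]. Our contribution is to identify the collision cost that governs SPN likelihood and to show that it controls sharing at internal nodes as well as at leaves.

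## 2 Background

### 2.1 Sum-Product Networks

We consider complete and decomposable SPNs over $N$ Boolean variables, with indicator leaves. The graph is given and all weights are learned. Local normalization does not change the distribution [18], so we take the weights at each sum node to be nonnegative with sum one. Allowing zero weights does not change the supremum of the likelihood. Each node $v$ then computes a distribution $f_v$ on its scope, and the root computes $f$.

An *induced tree* starts at the root and keeps one child of each sum node and all children of each product node that it reaches. This subgraph is always a tree, and $f(x)$ is the total weight of the induced trees whose leaves are true at $x$ [18]. We call these the *trees for $x$*.

The *degree* $\Delta$ is the largest number of sum nodes in an induced tree. It equals the degree of the posynomial in [18]. The *depth* $h$ is the largest number of sum nodes on a directed path.

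Logarithms are binary. For instances $x_1,\dots,x_m$, each having at least one tree, put
$$L(\mathbf w)=-\frac1m\sum_{j=1}^m\log f(x_j\mid\mathbf w),\qquad L^*=\min_{\mathbf w}L(\mathbf w).$$
For distinct instances $L^*\ge\log m$. The network *fits perfectly* if the instances are distinct and equality holds.

CCCP sets the weight of each sum edge proportional to its posterior probability, summed over the instances. We use the unsmoothed update and leave the weights of unvisited nodes unchanged.

### 2.2 Two Hard Problems

An *$m$-prover game* has a set $R$ of random strings and a set $\Lambda$ of labels. On $r\in R$, prover $j$ receives a question $q_j(r)$, and its answer $\alpha$ determines a label $\pi_{r,j}(\alpha)\in\Lambda$. A strategy for a prover assigns an answer to each of its questions.

**Fact A** (Feige [8, Section 2.3]). *For every $m\ge2$ and $\eta>0$ it is NP-hard to distinguish the following cases, for games with answer and label sets of constant size.*

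- *Yes: some strategies make all $m$ labels equal for every $r$.*
- *No: under any strategies, the $m$ labels are pairwise distinct for at least a $1-\eta$ fraction of $r$.*

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real feasibility of polynomial equations and inequalities.

**Fact B** (Abrahamsen, Adamaszek and Miltzow [2]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $u=1$, $u+v=t$ and $uv=1$ has a solution with all variables in $[\frac12,2]$.*

## 3 Limits of Parameter Learning

This section states the results. All proofs are in the appendices.

### 3.1 CCCP and the Trivial Bound

Choose any tree for each instance, and set the weights to the resulting edge frequencies. Every used edge has weight at least $1/m$, so $L\le\Delta\log m$.

For $m=1$ this is optimal. So is one step of CCCP, which replaces the distribution on trees by the posterior and hence gives the instance probability one. With two or more instances CCCP can fail to improve on the trivial bound.

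**Theorem 1.** *For all $m\ge2$, $\kappa\ge1$ and $\Delta\ge4$, there are $m$ instances and an SPN of depth 3 and degree $\Delta$ that fits them perfectly, with the following property. From every start in which sibling weights are within a factor $\kappa$, every CCCP iterate has loss at least $(\Delta-2)\log m$.*

### 3.2 The Approximation Threshold

For a nonnegative vector $\mathbf n=(n_a)$ with total $n$, define
$$\Phi(\mathbf n)=\sum_a n_a\log\frac n{n_a}.$$
By Gibbs' inequality, this is the least total loss of one distribution that must generate each value $a$ exactly $n_a$ times.

**Definition 1** (Collision constant). A *pattern* gives each $j\in[m]$ a color $c(j)\in[m]$ and a probability $\nu_j$, not all zero, such that
$$\sum_a\ \max_{j:\,c(j)=a}\nu_j\le1. \tag{1}$$
Let each $j$ arrive independently with probability $\nu_j$, and let $n_a$ count the arrivals of color $a$. Then
$$\gamma_m=\sup_{\text{patterns}}\frac{\mathbb E\,\Phi(\mathbf n)}{\sum_j\nu_j}.$$

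Condition (1) says that the arrivals could have been coordinated so that different colors never meet. Thus $\gamma_m$ is the largest cost per arrival of losing that coordination.

**Lemma 2.** *We have $\gamma_1=0$, $\gamma_2=\frac12$, and $\log\lfloor\sqrt m\rfloor-1\le\gamma_m\le\log(1+\sqrt m)$.*

**Theorem 3.** *Given any SPN and any $m$ instances, one can compute in deterministic polynomial time weights with*
$$L(\mathbf w)\le\gamma_m\Delta+h\log(em)\,L^*+1.$$

**Theorem 4.** *Fix $m\ge2$ and $0<\varepsilon<\gamma_m$. Given $m$ instances and an SPN of depth 3, it is NP-hard to distinguish a perfect fit from $L^*\ge(\gamma_m-\varepsilon)\Delta$. This holds with $\Delta$ larger than any prescribed constant.*

**Remark.** Under a perfect fit, Theorem 3 gives $\gamma_m\Delta+O(h\log^2m)$. For fixed $m$ and depth $3\le h=o(\Delta)$, the best constant achievable in polynomial time is therefore exactly $\gamma_m$, unless P = NP. CCCP never increases the loss, so it inherits this guarantee when started from the weights of Theorem 3. Table 1 compares the methods.

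*Table 1: Worst-case loss per unit of degree under a perfect fit, at bounded depth and as $\Delta\to\infty$.*

| Method | $m=1$ | $m=2$ | general $m$ |
|---|---|---|---|
| Arbitrary trees | $0$ | $1$ | $\log m$ |
| CCCP from a balanced start | $0$ | $\ge1$ | $\ge\log m$ |
| Best in polynomial time, if P ≠ NP | $0$ | $1/2$ | $\gamma_m=\frac12\log m+O(1)$ |

### 3.3 Networks with Bernoulli Leaves

A network has *Bernoulli leaves* if indicators occur only under sum nodes that mix the two indicators of one variable. Such a network can always represent the uniform distribution, whose loss is $N$. Even this baseline is hard to beat.

**Theorem 5.** *For SPNs of depth 3 with Bernoulli leaves, it is NP-hard to distinguish a perfect fit from:*

1. *$L^*\ge(1-3/\sqrt m)N$, for any fixed $m\ge10$;*
2. *$L^*\ge(\frac12-\varepsilon)N$, for any fixed $0<\varepsilon<\frac12$, when the only instances are the all-zeros and all-ones vectors.*

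### 3.4 Exact Maximum Likelihood Estimation

The *exact problem* asks whether $\prod_jf(x_j\mid\mathbf w)$ can reach a given rational number. For two instances it is purely combinatorial. A *conflict* of two induced trees is a common sum node at which they take different edges.

**Theorem 6.** *For two instances, $L^*$ equals the least number of conflicts between a tree for $x_1$ and a tree for $x_2$. It is attained by weights in $\{0,\frac12,1\}$, and the exact problem is NP-complete.*

**Theorem 7.** *For thirteen instances, the exact problem is $\exists\mathbb R$-complete, even at depth 3.*

**Remark.** Feasibility of a signomial program with integer exponents and rational coefficients lies in $\exists\mathbb R$. Theorem 7 is therefore a converse to the formulation in [18]: every such feasibility problem reduces to MLE for an SPN on thirteen instances. Fact B has been used in a similar way for neural network training [3].

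## 4 Conclusion

For shallow networks that fit their data perfectly, the polynomial-time threshold is $\gamma_m$ bits per unit of degree. A linear program attains it, while CCCP from a balanced start does not. Our hard networks share nodes between incompatible decompositions of the variables, so the lower bounds do not cover tree-shaped SPNs. We also leave open the threshold when the depth is comparable to the degree, and whether the exact problem is $\exists\mathbb R$-complete for three to twelve instances.

## A Proof of the Lower Bound for CCCP

Our constructions group Boolean variables into *blocks*, each holding one value in one-hot form. We write $\langle a\rangle$ for the product of indicators asserting that a block has value $a$. A *$K$-valued node* on a block is a sum node with children $\langle1\rangle,\dots,\langle K\rangle$.

An *identity block* is a block in which instance $j$ has value $j$. If the $j$th child of the root has the factor $\langle j\rangle$ on this block, then instance $j$ can use only that child.

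*Proof of Theorem 1.* Let $n=\Delta-3$ and $K=\lceil8\kappa^5m^2\rceil$. Use an identity block and blocks $0,\dots,n$, and give instance $j$ the value $j$ in all of them. On block $0$ put $m$-valued nodes $G_1,\dots,G_m$, indexed cyclically. On each block $i\ge1$ put an $m$-valued node $C_i$ and $K$-valued nodes $D_{1,i},\dots,D_{m,i}$.

The root is a sum node with children $\langle j\rangle\times U_j$. Here $U_j$ is a sum node with the two children
$$G_{j+1}\prod_{i=1}^nD_{j,i}\qquad\text{and}\qquad G_j\prod_{i=1}^nC_i .$$
The depth is 3 and the degree is $n+3$. If every instance takes the first child, no sum node below the root is shared, so the fit is perfect.

Let $\rho_j$ be the posterior probability that instance $j$ takes the first child, and let $\rho=\max_j\rho_j$. Initially, each weight of a node with $d$ children lies in $[1/(\kappa d),\kappa/d]$. Hence
$$\rho\le\kappa^3(\kappa^2m/K)^n\le(8m)^{-n}.$$

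After an update, the root is uniform and $U_j$ has weights $(\rho_j,1-\rho_j)$. Moreover,
$$G_{j+1}(j)=\frac{\rho_j}{\rho_j+1-\rho_{j+1}}\le\frac\rho{1-\rho},\qquad G_j(j)\ge1-\rho,\qquad C_i(j)=\frac{1-\rho_j}{\sum_l(1-\rho_l)}\ge\frac{1-\rho}m .$$
Whenever $\rho\le(8m)^{-n}$, we have $(1-\rho)^{n+3}\ge1-(n+3)16^{-n}\ge\frac34$. The next value of $\rho$ is then at most
$$\rho^2m^n(1-\rho)^{-(n+3)}\le\rho/6 .$$
So $\rho\to0$ and $f(x_j)\to m^{-(n+1)}$. The loss is nonincreasing, so it is always at least its limit $(n+1)\log m$. ∎

## B Proof of the Upper Bound

*Proof of Lemma 2.* With one color, $\Phi=0$. For $m=2$ with two colors the ratio is
$$\frac{2\nu_1\nu_2}{\nu_1+\nu_2}\le\frac{\nu_1+\nu_2}2\le\frac12,$$
with equality at $\nu_1=\nu_2=\frac12$.

For the general upper bound, let color $a$ have $g_a$ members and largest probability $y_a$. Let $D$ be the number of colors that arrive, so that $\Phi\le n\log D$ when $n>0$. Conditional on the arrival of $j$, independence and Cauchy–Schwarz give
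$$\mathbb E[D\mid j\text{ arrives}]\le1+\sum_a\min(1,g_ay_a)\le1+\sum_a\sqrt{g_ay_a}\le1+\sqrt m .$$
By Jensen's inequality, $\mathbb E\Phi\le\sum_j\nu_j\log(1+\sqrt m)$.

For the lower bound, let $K=\lfloor\sqrt m\rfloor$. Take $K$ colors with $K$ members each, all with probability $1/K$, and give any remaining indices probability zero. Then $\mathbb En=K$ and $\mathbb E[n\log n]\ge K\log K$. Also
$$\mathbb E[n_a\log n_a]=\mathbb E\log\big(1+\mathrm{Bin}(K-1,1/K)\big)\le1 .$$
Since $\Phi=n\log n-\sum_an_a\log n_a$, the ratio is at least $\log K-1$. ∎

We need two more properties of $\Phi$. It is concave, being the perspective of the entropy. On integer vectors, one extra arrival that brings the total to $n\le m$ raises $\Phi$ by at most
$$n\log n-(n-1)\log(n-1)\le\log(em). \tag{2}$$

We describe random trees by flows, as in [13]. A *flow for $x$* assigns nonnegative numbers $\mu$ to nodes and edges, subject to the following conditions:

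- The root has value 1, and every other node has the total value of its incoming edges.
- A sum node has the total value of its outgoing edges.
- Every edge leaving a product node has the value of that node.
- Leaves that are false at $x$ have value 0.

The indicator vector of a tree for $x$ is a flow. Conversely, given a flow, sample a tree from the root by taking edge $e$ at sum node $v$ with probability $\mu_e/\mu_v$. A node has at most one parent in an induced tree, so induction from the root shows that $v$ is included with probability $\mu_v$. In particular, the sample is a tree for $x$.

*Proof of Theorem 3.* Write $x_j|_v$ for the restriction of $x_j$ to the scope of $v$. Given trees $T_j$ for $x_j$, let $n_{v,a}$ count the $j$ with $v\in T_j$ and $x_j|_v=a$. Define
$$\Psi(T_1,\dots,T_m)=\sum_{\text{sum nodes }v}\Phi\big((n_{v,a})_a\big).$$
We first find trees with small $\Psi$ and then turn them into weights.

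**Step 1: the linear program.** The variables are a flow $\mu^j$ for each $x_j$, and numbers $y_{v,a},s^j_v\ge0$ for each sum node $v$. Here $a$ ranges over the at most $m$ values $x_j|_v$. Minimize $\sum_{j,v}s_v^j$ subject to
$$\sum_ay_{v,a}\le1,\qquad \mu^j_v\le y_{v,\,x_j|_v}+s^j_v .$$

We claim that the optimum is at most $hmL^*$. Fix optimal weights. For each $x_j$, form a tree by choosing at each sum node a child of largest value at $x_j$. All nodes of this tree have positive value, so it is a tree for $x_j$.

Let $V_i$ be the set of its sum nodes that have exactly $i-1$ sum nodes above them. Then $\prod_{v\in V_1}f_v(x_j)=f(x_j)$. A chosen child has value at least that of its parent, so $\prod_{v\in V_i}f_v(x_j)$ is nondecreasing in $i$. Each $V_i$ therefore contains at most $-\log f(x_j)$ nodes with $f_v(x_j)\le\frac12$.

Use these trees as the flows, and set $s_v^j=1$ at those nodes. Set $y_{v,a}=1$ if $f_v(a)>\frac12$, which holds for at most one $a$. Set the other $s$ and $y$ to zero. This solution is feasible and has value at most $hmL^*$.

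**Step 2: rounding.** Solve the program and sample the $T_j$ independently from its flows. Fix a sum node $v$ and put $\nu_j=\min(\mu_v^j,y_{v,x_j|_v})$. Independently declare a visit of $T_j$ to $v$ *regular* with probability $\nu_j/\mu_v^j$.

Color $j$ by $x_j|_v$. The regular visits are independent and their probabilities satisfy (1), so their expected $\Phi$ is at most $\gamma_m\sum_j\mu^j_v$. The expected number of other visits is at most $\sum_js_v^j$, and (2) bounds the cost of each. The sum of $\mu_v^j$ over the sum nodes $v$ is at most $\Delta$. Hence
$$\mathbb E\Psi\le\gamma_mm\Delta+\log(em)\,hmL^*. \tag{3}$$

We derandomize by conditional expectations [5]. With the other flows fixed, $\mathbb E\Psi$ is affine in the node values of $\mu^j$. Its coefficients are computable in polynomial time, because they involve only the distributions of sums of independent Bernoulli variables. A bottom-up pass finds a tree for $x_j$ that minimizes this affine function. Replacing the flows by such trees, one at a time, gives trees whose $\Psi$ obeys the bound in (3).

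**Step 3: merging.** Process the sum nodes in topological order, parents first. At $v$, consider in turn each nonempty set $J$ of all instances that visit $v$ with a given value on its scope. Choose a leader in $J$, and give every member of $J$ the leader's subtree at $v$. Each member still has a tree for its instance.

The members of $J$ agree on the scope of every node below $v$. The current array $(n_{u,a})$ is therefore the average, over the $|J|$ choices of leader, of the arrays that would result. By concavity, some leader does not increase $\Psi$, and we choose that one. Later steps change neither the visits to $v$ nor the edges taken there.

At the end, the edge that instance $j$ takes at $v$ depends only on $x_j|_v$. Let $n_v$ and $n_e$ count the trees through a node and an edge, and put $w_e=n_e/n_v$ at visited nodes. Merging values cannot increase entropy, so
$$mL(\mathbf w)\le\sum_v\sum_{e\text{ leaving }v}n_e\log\frac{n_v}{n_e}\le\Psi .$$
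There are polynomially many choices in Steps 2 and 3. Evaluating logarithms to polynomial precision therefore adds at most 1 to the loss. ∎

## C Proofs of Hardness of Approximation

*Proof of Theorem 4.* Choose a pattern with rational probabilities whose ratio $\gamma$ is at least $\gamma_m-\varepsilon/2$. This is possible because rounding probabilities down preserves (1). Let $Q$ be a common denominator and put $\bar\nu=\frac1m\sum_i\nu_i$. By (1), there are sets $I_i\subseteq[Q]$ of size $Q\nu_i$ such that sets of different colors are disjoint.

Take a game from Fact A. Use an identity block and one block for each tuple $(r,\sigma,z,t)$, where $r\in R$, $\sigma$ is a permutation of $[m]$, $z:\Lambda\to[Q]$ is a function, and $t\in[M]$ for a constant $M$. Let $B$ be the number of tuples. In block $(r,\sigma,z,t)$, instance $j$ has value $c(\sigma(j))$. Each such block carries one $m$-valued node, its *gadget*.

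The root is a sum node with $m$ children. Child $j$ is the product of $\langle j\rangle$ and one sum node for each question $q$ asked of prover $j$. That sum node has a child for each answer $\alpha$. This child is a product over the blocks with $q_j(r)=q$, whose factor on a block is
$$\text{the gadget, if }z(\pi_{r,j}(\alpha))\in I_{\sigma(j)};\qquad \langle c(\sigma(j))\rangle\text{ otherwise.}$$

The questions of one prover partition $R$, so the network is complete and decomposable. It has polynomial size and depth 3. For a fixed label, the displayed condition holds for a $\bar\nu$ fraction of the pairs $(\sigma,z)$. Every induced tree thus contains exactly $B\bar\nu$ gadgets, and
$$B\bar\nu\le\Delta\le B\bar\nu+|R|+1. \tag{4}$$

**Yes case.** Make the root uniform and follow the winning strategies with weight one. For each $r$ all provers have the same label $\lambda$. Since $z(\lambda)$ lies in sets of at most one color, all visitors of a gadget have the same value. Give that value weight one. Then $f(x_j)=1/m$ for every $j$.

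**No case.** Fix any weights. Apart from a root weight, $f(x_j)$ is a convex combination, over strategies of prover $j$, of products of gadget weights. Choose a strategy with the largest product. For these $m$ strategies, let $\mathbf n_g$ count the visitors of gadget $g$ by value. Gibbs' inequality gives
$$mL(\mathbf w)\ge\sum_g\Phi(\mathbf n_g).$$

For at least a $1-\eta$ fraction of $r$, the labels $\lambda_1,\dots,\lambda_m$ are distinct. Fix such an $r$ and any $\sigma$ and $t$. For uniform $z$, the values $z(\lambda_j)$ are independent and uniform, so $\mathbf n_g$ has exactly the distribution of the pattern. Its mean cost is $\gamma m\bar\nu$. Therefore
$$L^*\ge(1-\eta)\gamma B\bar\nu .$$
As $B\ge M|R|$, (4) gives $L^*\ge(\gamma_m-\varepsilon)\Delta$ for small $\eta$ and large $M$. Increasing $M$ also makes $\Delta$ as large as required. ∎

*Proof of Theorem 5.* Write Boolean values as $\pm1$. Let $\Sigma=\{\pm1\}^m$ in part 1 and $\Sigma=\{(1,-1)\}$ in part 2. Given a game from Fact A, create one variable for each $(r,s,z)$ with $r\in R$, $s\in\Sigma$ and $z:\Lambda\to\{\pm1\}$. Instance $j$ gives this variable the value $s_j$. Each variable has two Bernoulli leaves, indexed by $\ell=\pm1$.

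Use the root, question nodes and answer products of the previous proof, without an identity block. In branch $i$, answer $\alpha$ uses the leaf $\ell=s_i\,z(\pi_{r,i}(\alpha))$ of variable $(r,s,z)$.

In the Yes case, let $\lambda_r$ be the common label, and let leaf $\ell$ output $\ell\,z(\lambda_r)$ with probability one. Under the winning strategy, branch $i$ generates $x_i$. A uniform root gives a perfect fit.

In the No case, fix any weights. Now an instance may use any branch. Bound $f(x_j)$ by the largest product of leaf probabilities over all branches and strategies. Let the maximizer use branch $b(j)$ and produce labels $\lambda_j(r)$. At variable $(r,s,z)$ it uses the leaf $\ell_j=s_{b(j)}z(\lambda_j(r))$. Fact A gives
$$\Pr_r[\lambda_j(r)=\lambda_k(r)]\le\eta\qquad\text{whenever }b(j)\ne b(k). \tag{5}$$

*Part 1.* At a given variable, write the mean of leaf $\ell$ as $\beta_0+\beta_1\ell$, where $|\beta_0|+|\beta_1|\le1$. Put $U=\frac1m\sum_js_j$ and $V=\frac1m\sum_js_j\ell_j$. This variable contributes
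$$-\frac1m\sum_j\log\frac{1+s_j(\beta_0+\beta_1\ell_j)}2\ \ge\ 1-(\beta_0U+\beta_1V)\log e\ \ge\ 1-\sqrt{U^2+V^2}\,\log e$$
to our lower bound on the loss.

Average over the variables. We have $\mathbb EU^2=1/m$ and
$$\mathbb EV^2=\frac1{m^2}\sum_{j,k}\mathbb E_s[s_js_ks_{b(j)}s_{b(k)}]\ \Pr_r[\lambda_j(r)=\lambda_k(r)].$$
For $j\ne k$, the first factor vanishes unless $\{b(j),b(k)\}=\{j,k\}$, and then (5) applies. So $\mathbb EV^2\le1/m+\eta$. With $\eta=1/m$, Jensen's inequality gives
$$L/N\ge1-\sqrt{3/m}\,\log e\ge1-3/\sqrt m .$$

*Part 2.* The two instances differ at every variable, so a variable with $\ell_1=\ell_2$ contributes at least one bit. If $b(1)=b(2)$, this happens for at least half of the functions $z$, for every $r$. If $b(1)\ne b(2)$, it happens for half of them whenever $\lambda_1(r)\ne\lambda_2(r)$. By (5), $L\ge(1-\eta)N/2$. Take $\eta=2\varepsilon$. ∎

## D Proofs for Exact Maximum Likelihood

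*Proof of Theorem 6.* Let $k$ be the least number of conflicts, and take two trees attaining it. At each conflict, give the two used edges weight $\frac12$. At every other sum node, give weight one to the used edge, or to any edge if none is used. Both instances get probability at least $2^{-k}$, so $L^*\le k$.

For the converse, fix weights of finite loss. Let $a$ and $b$ be the flows of posterior probabilities given $x_1$ and $x_2$. The posterior given $x_1$ is the top-down process that takes a sum edge $e=(v,u)$ with probability $w_ef_u(x_1)/f_v(x_1)=a_e/a_v$. The posterior-to-prior ratio of each tree in its support is $1/f(x_1)$. Taking logarithms and averaging gives the usual variational identity [6]:
$$-\log f(x_1)=\sum_v\sum_ea_e\log\frac{a_e}{a_vw_e}.$$
Here and below, $v$ ranges over sum nodes and $e$ over the edges leaving $v$. Add the same identity for $x_2$. By Gibbs' inequality, the right side is smallest at $w_e=(a_e+b_e)/(a_v+b_v)$. Thus
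$$2L\ge\sum_v\Big[\Phi(a_v,b_v)-\sum_e\Phi(a_e,b_e)\Big]. \tag{6}$$

We use an instance of the integral representation of divergences [11], which is checked by splitting the integral at $\rho=p/q$:
$$\Phi(p,q)=\log e\int_0^\infty\min(p,\rho q)\,\frac{d\rho}{\rho(1+\rho)}. \tag{7}$$
Fix $\rho>0$. On all nodes and edges put $A=a/\min(1,\rho)$, $B=\rho b/\min(1,\rho)$ and $\tau=\min(A,B)$. We claim that
$$\sum_v\Big[\tau_v-\sum_e\tau_e\Big]\ge k. \tag{8}$$
Multiplying (8) by $\min(1,\rho)$ and integrating as in (7) bounds the right side of (6) below by $k\Phi(1,1)=2k$. So it remains to prove (8).

Build a random pair of trees, processing nodes parents first. We maintain $\Pr[e\in T_1]\le A_e$ and $\Pr[e\in T_2]\le B_e$ on all processed edges. Both $A$ and $B$ are at least 1 at the root. At any other node, summing over incoming edges gives $\Pr[v\in T_1]\le A_v$ and $\Pr[v\in T_2]\le B_v$. Product nodes therefore preserve the invariant.

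At a sum node $v$, let $P\le\tau_v$ be the probability that both trees arrive. Choose $0\le t_e\le\tau_e$ with $\sum_et_e=\min(P,\sum_e\tau_e)$. Using fresh randomness, select disjoint events of probabilities $t_e$ inside the event that both arrive. On the event for $e$, send both trees along $e$.

The remaining probability that $T_1$ arrives is at most $\sum_e(A_e-t_e)$, so it can be spread over the edges within the capacities $A_e-t_e$. Do the same for $T_2$. The invariant is preserved. Since $\tau_v\ge\sum_e\tau_e$, the probability of a conflict at $v$ is at most
$$P-\sum_et_e\le\tau_v-\sum_e\tau_e .$$

False leaves have zero flow and are never reached. The result is thus always a tree for $x_1$ and a tree for $x_2$, and it has at least $k$ conflicts. Taking expectations proves (8).

The maximum likelihood is therefore $4^{-k}$, and a pair of trees is an NP certificate. Hardness follows from Theorem 5. ∎

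*Proof of Theorem 7.* For membership, introduce a real variable for each weight and for the value of each node at each instance.

For hardness, start from a system as in Fact B. Replace each variable $u$ by sufficiently many nonnegative variables $u_1,u_1',u_2,u_2',\dots$, and form three classes of equations.

1. The equations $u_i+u_i'=2$.
2. The equations $u_i'+u_{i+1}=2$.
3. The equation $u_i=1$ for $u=1$, the equation $u_i+v_j+t_k'=2$ for $u+v=t$, and the equation $1/u_i+v_j'=2$ for $uv=1$. For each $u$, also add $1/u_i+s_u=2$ with a new variable $s_u\ge0$. Within this class, use a fresh copy for every occurrence.

The first two classes force $u_i=u$ and $u_i'=2-u$ for some $u\le2$. The equations with $s_u$ force $u\ge\frac12$. The new system is therefore solvable exactly when the original one is.

Equations within a class have disjoint variables. Each has the form $\xi_1+\dots+\xi_r=c$, where every term is a variable or its reciprocal. The sum $r+c$ is at most 4, 4 and 5 in the three classes. Reserve 4, 4 and 5 instances for them.

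For each real variable $y$, create a Boolean variable $X_y$ with one Bernoulli leaf, and read $y$ as $\Pr[X_y=0]/\Pr[X_y=1]$. Call the term $y$ *on* when $X_y=1$, and the term $1/y$ *on* when $X_y=0$. A term $\xi_i$ is then on with probability $p_i=1/(1+\xi_i)$.

For each equation, create a sum node with weights $w_1,\dots,w_r$. Its $i$th child is the product of the leaf of $\xi_i$ and the indicators that the other terms are off. Assign to this node $r+c$ instances reserved for its class. For each $i$, one of them has only term $i$ on. The other $c$ have all terms off. The product of their probabilities at this node is
$$\Big(1-\sum_iw_ip_i\Big)^c\prod_iw_ip_i\ \le\ \frac{c^c}{(r+c)^{r+c}}. \tag{9}$$
By Gibbs' inequality, equality holds exactly when $w_ip_i=1/(r+c)$ for all $i$. Such weights exist exactly when $\sum_i1/p_i=r+c$, that is, when $\sum_i\xi_i=c$.

Finally, add an identity block and a root with thirteen children. Child $j$ is the product of $\langle j\rangle$, the equation nodes to which instance $j$ is assigned, and indicators of the value 0 for all remaining variables. Instance $j$ is 0 on those variables. The equation nodes in one child belong to one class, so the network is decomposable. It is also complete and has depth 3.

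The likelihood is the product of the thirteen root weights and the left sides of (9). It reaches the rational number
$$13^{-13}\prod_{\text{equations}}\frac{c^c}{(r+c)^{r+c}}$$
if and only if the system is solvable. This number has polynomial bit length. ∎
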